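\documentclass[12pt]{article}

\usepackage{amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\calB}{\mathcal{B}}

\title{The Cost of Global Optimality\\ in Modular Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Marengo--Settepanella model of social choice, an authority groups features into bundles, called objects, which are voted on one at a time.
Amendola and Settepanella recognize u-local optima in time polynomial in the number $M$ of social outcomes.
We determine how far this can be extended to global optima, the outcomes that win, for some scheme of objects, from every status quo and under every agenda (repetitions allowed).
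Let $\gamma=0.7729\ldots$ be the non-zero fixed point of the binary entropy function.
If a deadlocked vote counts as a failure, then every global optimum can be obtained with at most $M^\gamma+\log M$ objects, and global optima can be recognized in $2^{O(M^\gamma)}$ time.
Conversely, for every large number of binary features we construct a majority rule of three agents with a global optimum that needs $\lfloor M^\gamma/\log^{10}M\rfloor$ objects.
The same construction shows that recognition is NP-complete and that, under the Exponential Time Hypothesis, it is impossible in $2^{o(M^\gamma/\log^{10}M)}$ time.
\end{abstract}

\begin{center}
{\small\noindent{\bf Keywords}:\\
Social rule, object, agenda, global optimum,\\
tournament, entropy, lower bound.}
\end{center}

\section*{Introduction}

A committee that has to settle many interdependent questions seldom compares complete proposals.
It starts from a {\em status quo} and reconsiders a few questions at a time.
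The result then depends on which questions are put together, on the order of the votes, and on the starting point.

Marengo and Pasquali~\cite{MP} and Marengo and Settepanella~\cite{MS} turned this situation into a model.
A social outcome is a list of values of $n$ {\em features}, and the preferences of society form a tournament on the $M$ social outcomes.
An authority chooses an {\em objects scheme}, that is, a family of sets of features, and an {\em agenda} says in which order these sets are put to the vote.
The model has a hierarchy of optima.
A {\em local optimum} is stable for some scheme.
A {\em u-local optimum} can be reached from any status quo, provided that the scheme and the agenda are chosen to suit it.
A {\em global optimum for a scheme} is reached from every status quo under every agenda, so that the authority needs to control nothing but the scheme.

The problem of understanding which local optima are global was raised in~\cite{MS}, where a necessary condition is proved, and it is restated by Amendola and Settepanella in~\cite[Section~2]{AS}.
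The latter paper introduces u-local optima and recognizes them in $O(M^3\log M)$ time.
Later work~\cite{AMS,AMPST} studies the trade-off between decidability and manipulability and the probability that local and u-local optima exist.
To our knowledge, no hardness result was known for global optima, and no non-trivial bound was known on the number of objects that they require.
With binary features there are $M-1$ objects, and hence about $2^M$ schemes to be examined.

Related hardness results come from two other areas.
Voting on combinatorial domains is hard when the preferences are described succinctly; see, for instance, Lukasiewicz and Malizia~\cite{LM}.
Here, instead, the whole tournament is part of the input.
In distributed computing, Klinkhamer and Ebnenasir~\cite{KE} proved that it is NP-complete to add convergence to a protocol.
There the designer selects the individual local transitions, while our authority selects only sets of features, and the preferences decide how each set acts on all the outcomes.

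\bigskip

In this paper we show that the cost of global optimality is governed by the solution $\gamma=0.7729\ldots$ of the equation
$$
-\gamma\log_2\gamma-(1-\gamma)\log_2(1-\gamma)=\gamma .
$$
In the worst case a global optimum needs $M^{\gamma+o(1)}$ objects.
Deciding whether a given outcome is a global optimum for some scheme is NP-complete, and under the Exponential Time Hypothesis the best running time is $2^{M^{\gamma+o(1)}}$.
As in~\cite{AS}, agendas may repeat objects.
For the upper bounds, a vote in which improvements exist but none of them is best counts as a failure; the lower bounds do not depend on this convention.

The lower bounds hold for binary features and for the majority rule of three agents.
In our examples the target is always a u-local optimum, and an authority that also controls the agenda can impose it with at most $\log_2M$ objects.
Thus giving up agenda power can raise the number of objects from $\log_2M$ to $M^{\gamma-o(1)}$.

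In Section~\ref{sec:prel} we collect the tools that we need, and in Section~\ref{sec:model} we recall the model.
In Section~\ref{sec:results} we bound the number of objects.
The reason for the bound is that small objects are few, while a single large object leaves few places where the voting process can cycle.
These two effects balance at $\gamma$.
Section~\ref{sec:algorithm} turns this into an algorithm.

Section~\ref{sec:example} is the main part of the paper.
It builds a social rule in which choosing a scheme amounts to satisfying a prescribed Boolean formula with almost $M^\gamma$ variables and clauses.
The last section deduces the lower bounds.

\section{Preliminaries}
\label{sec:prel}

Logarithms are in base $2$, and $[d]$ stands for $\{1,\dotsc,d\}$.

\subsection{Tournaments}

We write $u\succ v$ if the node $u$ dominates the node $v$, and $u\succeq v$ if $u\succ v$ or $u=v$.
The {\em winner} of a set of nodes, if there is one, is the element that dominates all the others.

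The next proposition is closely related to the description of the dominating pairs of a tournament by Fisher, Lundgren, Merz and Reid~\cite{FLMR}.
We give a direct proof.

\begin{prop}\label{prop:cycle}
Suppose that, for every node $x$ of a finite tournament, the set of nodes dominating $x$ has a winner $b(x)$.
Then $b$ permutes its image in a single cycle.
\end{prop}

\begin{proof}
By definition,
\begin{equation}\label{eq:b}
u\succ v\quad\Longrightarrow\quad b(v)\succeq u .
\end{equation}
It follows that $u\succ v$ implies $b(u)\succeq b(v)$.
Indeed, this is clear if $b(v)=u$, and otherwise we apply~\eqref{eq:b} to $b(v)\succ u$.

Let $Z$ be a periodic orbit of $b$.
Then $b$ is an automorphism of the sub-tournament on $Z$.
No automorphism of a tournament exchanges two nodes, so $|Z|$ is odd.
By~\eqref{eq:b}, a node outside $Z$ cannot dominate both a node $u\in Z$ and $b(u)$, and hence it dominates fewer than half of the nodes of $Z$.
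If $b(x)\notin Z$, then also $x\notin Z$, so some node of $Z$ dominates both $x$ and $b(x)$.
This contradicts~\eqref{eq:b}.
\end{proof}

\subsection{Cubes and formulas}

We identify the points of a cube $\{0,1\}^d$ with the subsets of $[d]$.
The {\em distance} between $y$ and $y'$ is $|y\sd y'|$.

\paragraph{Entropy}
Let $H(x)=-x\log x-(1-x)\log(1-x)$.
We denote by $\gamma$ the unique solution of $H(\gamma)=\gamma$ in $(\frac12,1)$, and we put $\delta=1-\gamma$ and $\xi=\delta/\gamma$.
Thus $0.77<\gamma<0.78$, $H(\delta)=\gamma$ and $\frac14<\xi<1$.
Since $\xi^{-\delta}(1+\xi)=2^{H(\delta)}$, for $n\leqslant\log M$ we have
\begin{equation}\label{eq:entropy}
\sum_{i\leqslant j}\binom ni\;\leqslant\;\xi^{-j}(1+\xi)^{\log M}\;=\;M^\gamma\,\xi^{-(j-\delta\log M)} .
\end{equation}
We will also use the standard bound $\binom dk\geqslant 2^{dH(k/d)}/(d+1)$.

\paragraph{Routing}
The following result is due to Bene\v{s}~\cite{Benes}; see~\cite[Theorem~3]{BGT} for this formulation.

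\begin{teo}\label{teo:benes}
Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations, each of which modifies only one coordinate.
They can be found in time polynomial in $2^d$.
\end{teo}

\paragraph{Formulas}
A {\em formula} is a conjunction of clauses, each of which is a disjunction of one, two or three literals on distinct variables.
Its {\em size} is the larger of the number of variables and the number of clauses.
A variable of a clause is {\em negative} if it appears negated there, and {\em positive} otherwise.
Satisfiability of formulas is NP-complete.
By Impagliazzo, Paturi and Zane~\cite{IPZ}, the Exponential Time Hypothesis implies that it cannot be decided in $2^{o(s)}$ time, where $s$ is the size.

\section{The model}
\label{sec:model}

We follow~\cite{MS,AS}, but we describe an object by its set of features rather than by the corresponding hyperplanes.

\paragraph{Social rules and objects}
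There are $n$ features, and the $i$-th one takes $m_i\geqslant2$ values.
The set $X$ of {\em social outcomes} has $M=\prod m_i$ elements, so $n\leqslant\log M$.
A {\em social rule} $\succ$ is a tournament on $X$.
An {\em object} is a non-empty set of features, and an {\em objects scheme} is a set of objects that covers all the features.

\paragraph{Votes}
The {\em $I$-slice} of an outcome $x$ consists of the outcomes that agree with $x$ outside the object $I$.
Those of them that dominate $x$ are the {\em preferred neighbors} of $x$ with respect to $I$.
The winner of the set of preferred neighbors, if there is one, is the {\em best neighbor}.
The result of a vote on $I$ is
$$
f_I(x)=\begin{cases}
x & \text{if $x$ has no preferred neighbor,}\\
\text{the best neighbor of $x$} & \text{if it exists.}
\end{cases}
$$
In the remaining case the vote is {\em deadlocked} and $f_I(x)$ is undefined.
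If an $I$-slice has a winner, then $f_I$ sends the whole slice to it.
If $f_I$ fixes $x$, then so does $f_{I'}$ for every object $I'\subseteq I$.

\paragraph{Agendas and optima}
An {\em agenda} of a scheme $A$ is a finite sequence of objects of $A$ in which each of them appears at least once.
The {\em voting process} starts from an outcome and applies the maps $f_I$ in the order of the agenda, repeated periodically.
It fails if it meets a deadlock.

\begin{defi}
An outcome $z$ is a {\em local optimum for $A$} if it has no preferred neighbor with respect to any object of $A$.
Such an outcome is a {\em global optimum for an agenda} of $A$ if the voting process reaches it from every outcome, and it is a {\em global optimum for $A$} if this holds for all agendas of $A$.
We call $z$ simply a {\em global optimum} if it is a global optimum for some scheme.
\end{defi}

The outcome $z$ is a {\em u-local optimum} if from every outcome some voting process reaches it, through a scheme for which $z$ is a local optimum.
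In particular, a global optimum for an agenda is a u-local optimum.

\begin{rem}\label{rem:conventions}
In~\cite{AS} the process is a path of best neighbors, so it cannot be continued beyond a deadlock.
We have made this explicit, along with the fact that an object offering no improvement is passed over.
Two variants are also natural.
One may require a best neighbor to be the winner of its whole slice, as the algorithm of~\cite{AS} does.
All our results hold for this variant, with the same proofs.
One may also let the status quo survive a deadlock.
The results of Sections~\ref{sec:example} and~\ref{sec:lower} remain valid in that case, because in our example every slice that matters has a winner (Proposition~\ref{prop:winners}).
We do not claim Theorems~\ref{teo:upper} and~\ref{teo:algorithm} for this second variant.
\end{rem}

\section{Theoretical results}
\label{sec:results}

Let $G_A$ be the directed graph on $X$ that has an arc from $x$ to $f_I(x)$, labeled $I$, for each $I\in A$ such that $f_I(x)$ is defined.
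Loops and parallel arcs are kept.
The following is the usual criterion for convergence under all fair schedules.

\begin{prop}\label{prop:criterion}
An outcome $z$ is a global optimum for $A$ if and only if
\begin{enumerate}[(i)]
\item for each $I\in A$, the map $f_I$ is defined everywhere and fixes $z$;
\item no closed walk of $G_A$ that avoids $z$ carries all the labels of $A$.
\end{enumerate}
These conditions can be checked in time polynomial in $M$.
\end{prop}

\begin{proof}
Condition~(i) is necessary because an agenda may begin with any object.
The labels of a closed walk as in~(ii) form an agenda whose process repeats that walk forever.
Conversely, suppose that~(i) holds and that some process never reaches $z$.
Then two rounds of the agenda begin at the same outcome, and between them we find a closed walk as in~(ii).

Given~(i), the set $\{z\}$ is a strong component of $G_A$, and~(ii) says that in each other strong component some label is missing from the internal arcs.
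Since $|A|<M$, this is a polynomial test.
\end{proof}

\begin{prop}\label{prop:prune}
Let $z$ be a global optimum for $A$ and let $I\in A$.
Then $z$ is a global optimum for a scheme $A'\subseteq A$ with at most $M2^{-|I|}+n$ objects.
\end{prop}

\begin{proof}
The image of an $I$-slice under $f_I$ lies in one strong component of $G_A$.
This is clear if the slice has a winner, and otherwise it follows from Proposition~\ref{prop:cycle}, since $f_I$ is defined everywhere.
There are at most $M2^{-|I|}$ slices, so at most $M2^{-|I|}$ strong components have an internal arc labeled $I$.
One of them is $\{z\}$.
For each of the others, choose an object of $A$ that labels none of its internal arcs.
Let $A'$ consist of $I$, of the chosen objects, and of at most $n$ objects of $A$ that cover the features.

A closed walk of $G_{A'}$ that avoids $z$ and carries the label $I$ lies in one of these other components.
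It therefore misses the label chosen for that component, and Proposition~\ref{prop:criterion} applies.
\end{proof}

\begin{teo}\label{teo:upper}
Every global optimum is a global optimum for a scheme with at most $M^\gamma+n$ objects.
\end{teo}

\begin{proof}
Let $z$ be a global optimum for $A$.
If some object of $A$ has at least $\delta\log M$ features, we apply Proposition~\ref{prop:prune} to it.
Otherwise $A$ has at most $M^\gamma$ objects, by~\eqref{eq:entropy}.
\end{proof}

\section{The algorithm}
\label{sec:algorithm}

The algorithm \textsc{FindScheme} reads a social rule and an outcome $z$.
For each $j=1,\dotsc,n$ it performs two steps.
\begin{enumerate}
\item List the schemes that consist of at most $M2^{-j}+n$ objects, each with at most $j$ features.
\item Test each of them by means of Proposition~\ref{prop:criterion}, and return it if $z$ is a global optimum for it.
\end{enumerate}
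If no scheme is returned, it reports that $z$ is not a global optimum.

\begin{teo}\label{teo:algorithm}
The algorithm \textsc{FindScheme} decides whether $z$ is a global optimum in $2^{O(M^\gamma)}$ time.
\end{teo}

\begin{proof}
Correctness follows from Proposition~\ref{prop:prune}, applied to an object with the largest number of features.

Fix $j$, put $u=j-\delta\log M$, and let $N$ be the number of objects with at most $j$ features.
If $u\leqslant0$, then $N\leqslant M^\gamma$ by~\eqref{eq:entropy}, so at most $2^{M^\gamma}$ families of objects have to be listed.
If $u>0$, then $N\leqslant4^uM^\gamma$, and a listed family has at most $s=2^{-u}M^\gamma+n$ members.
Since $us\leqslant M^\gamma+n^2$, the number of families is at most
$$
\sum_{i\leqslant s}\binom Ni\leqslant 4^{us}\left(1+4^{-u}\right)^N\leqslant 4^{M^\gamma+n^2}\exp(M^\gamma).
$$
Each test takes polynomial time, and $n\leqslant\log M$.
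\end{proof}

\section{The example}
\label{sec:example}

This section is devoted to the proof of the following result.

\begin{teo}\label{teo:main}
Let $n$ be sufficiently large, let $M=2^n$, and let $\varphi$ be a formula of size at most $M^\gamma/n^{10}$.
In time polynomial in $M$ one can construct three total orders on $\{0,1\}^n$, an outcome $z$, a scheme $A_0$ with at most $n$ objects, and an identification of the variables of $\varphi$ with distinct objects, so that the majority rule of the three orders has the following properties.
\begin{enumerate}[(i)]
\item The outcome $z$ is a global optimum for some agenda of $A_0$.
\item If $V$ is the set of true variables of an assignment that satisfies $\varphi$, then $z$ is a global optimum for $A_0\cup V$.
\item If $z$ is a global optimum for a scheme $A$, then $\varphi$ is satisfied by the assignment in which the true variables are those that belong to $A$.
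\end{enumerate}
\end{teo}

Each clause will become a long cycle of outcomes.
One can travel around the cycle only if the negative variables of the clause are in the scheme.
Every object that the authority may use, except the positive variables, can be voted on harmlessly somewhere along the cycle.
So an agenda can keep society on the cycle exactly when the clause is false.
The difficulty is to fit almost $M^\gamma$ such cycles into the cube so that a vote which leaves one of them never leads to another.

\subsection{Construction}

\paragraph{Features and objects}
Let $c$ be a large integer constant, and put $\ell(d)=\lceil5\log d\rceil+c$.
Let $d$ be the largest integer with $d+1+2\ell(d)\leqslant n$.
We split the features into a set $D=[d]\cup\{*\}$ and two sets $P$ and $Q$, called {\em registers}, with at least $\ell(d)$ features each.
An outcome is written $(y,p,q)$, where $y\subseteq D$ is its {\em position} and $p,q$ are the values of the registers.
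We put $z=(\emptyset,0,0)$ and
$$
k=\lceil\delta d\rceil,\qquad
t=\left\lfloor\frac{2^{d-k}}{20d^2}\right\rfloor,\qquad
r=k+\left\lfloor\frac{d-k-3}2\right\rfloor .
$$
We have $t=\Theta(2^{\gamma d}d^{-2})$ and $M=\Theta(2^dd^{10})$.
Since $10\gamma<8$, it follows that $M^\gamma/n^{10}=o(t)$, so $\varphi$ has size at most $t$.
Moreover,
$$
\binom dk\geqslant\frac{2^{dH(\delta)}}{d+1}=\frac{2^{\gamma d}}{d+1}\geqslant t .
$$
We can therefore identify the variables with distinct $k$-subsets of $[d]$.

Let $T_a=\{a,*\}$ for $a\in[d]$, and let
$$
A_0=\{P,Q,T_1,\dotsc,T_d\}.
$$
The variables and the objects of $A_0$ will be called {\em basic}.
No basic object contains another.
An object is {\em admissible} if it is contained in a basic one.

\paragraph{Stops}
We first choose the points of $\{0,1\}^d$ that will represent the literals.

\begin{prop}\label{prop:cover}
There are pairwise disjoint families $\calB_C$ of $r$-subsets of $[d]$, one for each clause $C$, with the following property.
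A set $I\subseteq[d]$ with $|I|\leqslant k$ is contained in a member of $\calB_C$ if and only if it is not a positive variable of $C$.
\end{prop}

\begin{proof}
Assign the $r$-subsets to the clauses, independently and uniformly at random.
Let $\calB_C$ consist of the sets assigned to $C$ that contain no positive variable of $C$.

Suppose that $|I|\leqslant k$ and that $I$ is not a positive variable of $C$.
Each positive variable has an element outside $I$, so there is a set of three elements that is disjoint from $I$ and meets all of them.
The number of $r$-sets that contain $I$ and avoid these three elements is at least
$$
\binom{d-k-3}{r-k}\geqslant\frac{2^{d-k-3}}d\geqslant\frac52\,dt .
$$
The probability that none of them is assigned to $C$ is at most $\exp(-5d/2)$.
There are at most $4^d$ pairs $(C,I)$, so the expected number of failures is less than $1$.
The method of conditional expectations~\cite{AlonSpencer} finds an assignment with no failure in $2^{O(d)}$ time.
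\end{proof}

Next, for each negative occurrence $\omega$ of a variable $J_\omega$ in a clause, we choose a set $w_\omega\subseteq[d]$ so that
\begin{equation}\label{eq:far}
|w_\omega|\notin\{0,1,r\}
\quad\text{and}\quad
\left|(w_\omega\sd w_{\omega'})\setminus J_{\omega'}\right|\geqslant3
\quad\text{whenever }\omega\neq\omega'.
\end{equation}
This can be done greedily.
The first condition excludes $o(2^d)$ sets.
Each earlier choice excludes at most $2\cdot2^kd^2$ sets, and $3t\cdot2\cdot2^kd^2\leqslant0.3\cdot2^d$.

The {\em stops} of $C$ are the members of $\calB_C$ and the sets $w_\omega$ of the negative occurrences in $C$.
All the stops are distinct, and $\calB_C$ is not empty.

\paragraph{Tours}
Let $\pi$ be a permutation of $\{0,1\}^d$ that permutes the stops of each clause in one cycle and fixes all other points.
Factor $\pi$ as in Theorem~\ref{teo:benes}.
By applying the factors one after another, and ignoring those that do not move the current point, we obtain a walk from each stop $w$ to $\pi(w)$.
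Since the factors are permutations, each point occurs at most $2d$ times on these walks altogether.
The walks of a clause join into a closed walk.

We will use three kinds of {\em steps}.
\begin{itemize}
\item A {\em short gate} changes one coordinate $a$, and its object is $T_a$.
All the steps of the walks above are short gates.
\item A {\em long gate} has a variable as its object, and changes one coordinate that belongs to this variable.
\item A {\em pause} changes nothing.
\end{itemize}
A {\em detour} is a pair of short gates that change the coordinate $1$ and change it back.
At the beginning of the walk from $w$ to $\pi(w)$ we insert the following steps.
If $w\in\calB_C$, we insert a detour, a pause, a detour and a pause.
If $w=w_\omega$, we insert a detour, a long gate with object $J_\omega$, and a short gate back to $w$.
Finally, we add the element $*$ to all the points.
The resulting closed walk is the {\em tour} of $C$.
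It has an even number of gates and an even number of pauses, and it has more than two steps.

The successive terms of a tour will be called {\em visits}, and $y_v\subseteq D$ denotes the position of the visit $v$.
An insertion adds at most six visits, all within distance $1$ of its stop.
Hence each position has $O(d)$ visits in all the tours together.
The {\em type} of a visit records whether it is an end of a pause, an end of a long gate, or neither.
Every pause and every long gate is preceded by two short gates.
Therefore types are well defined, and a step is a pause (resp.~a long gate) if and only if both of its ends have the corresponding type.

\paragraph{Colors}
A {\em color} is a non-zero value of a register; the colors of $P$ are considered different from those of $Q$.
Assign the visits of each tour alternately to $P$ and to $Q$.
Give each visit $v$ a color $\lambda_v$ of its register in such a way that
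\begin{equation}\label{eq:color}
\text{$u\neq v$ and $\lambda_u=\lambda_v$}
\quad\Longrightarrow\quad
\text{$u,v$ have the same type and $|y_u\sd y_v|\geqslant5$.}
\end{equation}
There are $O(d^5)$ visits within distance $4$ of a given one, so a greedy coloring uses $O(d^5)$ colors.
If $c$ is large enough, we can also reserve distinct colors $p_T$ of $P$ and $q_T$ of $Q$, for $T\in A_0$, which are given to no visit.
We take $p_P$ and $q_Q$ to be the all-ones values.
The outcome $\theta_T=(D,p_T,q_T)$ is the {\em trap} of $T$.

To each value $\lambda$ of a register we attach a set $R_\lambda$ of positions.
If $\lambda$ is not reserved, $R_\lambda$ consists of the positions of the visits of color $\lambda$; in particular $R_0=\emptyset$.
If $\lambda$ is reserved, $R_\lambda=\{D\}$, with the two exceptions $R_{q_P}=R_{p_Q}=\emptyset$.

\paragraph{Fibers and tracks}
The {\em fiber} $(p,q)$ is the set of the outcomes with these register values.
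Let $e$ be a step from $v$ to $v'$.
The colors $\lambda_v$ and $\lambda_{v'}$ belong to different registers, so they determine a fiber, which we call the fiber of $e$.
The {\em tail} $e^-$ and the {\em head} $e^+$ are the outcomes of this fiber with positions $y_v$ and $y_{v'}$.
They coincide if $e$ is a pause.
By~\eqref{eq:color}, steps with the same fiber are of the same kind, and two different steps have no tail or head in common.
The tails and heads along the tour of $C$, in their cyclic order, form the {\em track} of $C$.

If $e$ is a gate with object $O_e$, we put $F_e=\{y\subseteq D\mid y\sd y_v\subseteq O_e\}$.

\begin{prop}\label{prop:isolated}
Let $e$ be a gate from $v$ to $v'$, with fiber $(p,q)$.
\begin{enumerate}[(i)]
\item We have $y_v\notin R_{\lambda_{v'}}$ and $y_{v'}\notin R_{\lambda_v}$.
\item No end of another gate of this fiber has its position in $F_e$.
\item Let $y'$ be obtained from $y_v$ or $y_{v'}$ by changing one coordinate in $D\setminus O_e$.
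Then $y'\neq\emptyset$, $y'\notin R_p\cup R_q$, and $y'\notin F_g$ for every gate $g$ of this fiber.
\end{enumerate}
\end{prop}

\begin{proof}
Point~(i) follows from~\eqref{eq:color}.
For the other two, note first that $y'\notin F_e$.

Suppose that $e$ is short.
Then $*\in y'$.
Every point of $F_e\cup\{y'\}$ is within distance $2$ of both $y_v$ and $y_{v'}$, so $y'\notin R_p\cup R_q$ by~\eqref{eq:color}.
Another gate $g$ of the fiber is short, and it has an end $u\notin\{v,v'\}$ with the color of $v$ or of $v'$.
Every point of $F_g$ is within distance $2$ of $y_u$.
By~\eqref{eq:color}, the set $F_g$ is then disjoint from $F_e\cup\{y'\}$.

Suppose that $e$ is long.
Then $|y_v|\geqslant3$, so $y'\neq\emptyset$.
By~\eqref{eq:far}, both ends of any long gate are at distance at least $2$ from $F_g$, for every other long gate $g$.
This gives~(ii), and it shows that $y'\notin F_g$ for all long gates $g$.
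These sets $F_g$ cover $R_p\cup R_q$, because the visits of color $p$ or $q$ are ends of long gates.
\end{proof}

\paragraph{The orders of the fibers}
We order each fiber totally, from best to worst, and we call some of its outcomes {\em safe}.
\begin{enumerate}[(a)]
\item The fiber $(0,0)$ is ordered by increasing $|y|$.
All its outcomes are safe.
\item The fiber of a pause is ordered by decreasing $|y|$.
The outcomes with $|y|>r+1$ are safe.
\item The fiber of $\theta_{T_a}$ begins with the position $D\setminus T_a$, which gives its only safe outcome, followed by $\theta_{T_a}$.
The fibers of $\theta_P$ and $\theta_Q$ begin with the trap and have no safe outcome.
\item In any other fiber $(p,q)$, an outcome is safe if its position is not empty, is not in $R_p\cup R_q$, and is not in $F_e$ for any gate $e$ of the fiber.
The safe outcomes come first, then the heads of the gates, and then the rest.
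\end{enumerate}
In every fiber other than $(0,0)$ the position $\emptyset$ is put last.
All remaining choices are arbitrary.
In each case the safe outcomes form an initial segment of the fiber.
Moreover, a safe outcome $(y,p,q)\neq z$ satisfies $y\neq\emptyset$ and $y\notin R_p\cup R_q$.
In case~(b) this holds because the positions of the pauses have $r+1$ elements.

\paragraph{The three agents}
Two agents will agree within the fibers and cancel each other between them.
Cancelling pairs go back to McGarvey~\cite{McGarvey}; for their use with a fixed number of agents see~\cite{Bachmeier}.

The first agent ranks the fiber $(0,0)$ first and then the other fibers, one after another, each in its own order.
The second agent does the same, except that the sequence of the other fibers is reversed and $z$ is moved to the last place.

Let $W$ be the set of the outcomes whose features with value $1$ form an admissible object.
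The third agent ranks the following {\em classes} one after another, arbitrarily within each class:
\begin{enumerate}[1.]
\item the safe outcomes with $p=0$ or $q=0$;
\item the tails of the gates;
\item the tails of the pauses, and the traps;
\item all other outcomes.
\end{enumerate}
This agent then moves $W$ to the bottom and puts $z$ immediately above $W$.
Only outcomes that have empty position or lie in the fiber $(0,0)$ are moved.

The majority rule $\succ$ is as follows.
The outcome $z$ dominates exactly the elements of $W$.
Among the other outcomes, two in the same fiber are compared by the order of the fiber, those in the fiber $(0,0)$ dominate those outside it, and all remaining pairs are compared as by the third agent.
The whole construction takes time polynomial in $M$.

\subsection{The voting process}

\begin{prop}\label{prop:winners}
The outcome $z$ is a local optimum for a scheme if and only if all its objects are admissible.
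If $I$ is admissible, then every $I$-slice has a winner.
If moreover $I\subseteq D$, the winner is the first element of the slice in the order of its fiber.
\end{prop}

\begin{proof}
The $I$-slice of $z$ is contained in $W\cup\{z\}$ exactly when $I$ is admissible.
This proves the first claim and deals with the slices through $z$.
Any other slice of an object $I\subseteq D$ lies in a fiber and inherits its order.
If $I$ is contained in a register, the elements of a slice lie in distinct fibers.
The winner is then the one in the fiber $(0,0)$, if there is one, and otherwise the favorite of the third agent.
\end{proof}

\begin{prop}\label{prop:registers}
Let $x=(y,p,q)$ with $y\neq\emptyset$.
One of the following cases occurs.
\begin{enumerate}[(i)]
\item We have $y\notin R_q$.
Then $f_P(x)=(y,0,q)$, and this outcome is safe.
\item We have $(y,q)=(y_v,\lambda_v)$ for a visit $v$.
Then $f_P(x)=e^-$, where $e$ is the step leaving $v$.
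\item We have $(y,q)=(D,q_T)$ with $T\neq P$.
Then $f_P(x)=\theta_T$.
\end{enumerate}
The same holds with the two registers exchanged.
\end{prop}

\begin{proof}
The cases are exhaustive by the definition of $R_q$.
The claim is clear if $q=0$.
If $q\neq0$, the third agent decides.
The only outcome of the slice that can be in class~1 is $(y,0,q)$, and by~(d) it is in this class exactly when $y\notin R_q$.
This proves~(i).
In case~(iii) the trap is the only outcome of the slice in the first three classes.

In case~(ii) the slice contains $e^-$.
Any outcome of the slice in class~2 or~3 is the tail of a step $g$ that starts at the position $y$ and has an end of color $q$.
By~\eqref{eq:color} this end is $v$.
So either $g=e$, or $g$ is a pause arriving at $v$.
In the latter case $e$ is a gate, and the third agent prefers $e^-$ to $g^-$.
\end{proof}

\begin{prop}\label{prop:traps}
Let $T\in A_0$.
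Then $f_T(\theta_T)$ is safe, and $f_I(\theta_T)=\theta_T$ for every admissible $I\neq T$.
\end{prop}

\begin{proof}
For objects contained in $D$ this follows from~(c), since no admissible object properly contains $T_a$.
For objects contained in a register other than $T$ it follows from Proposition~\ref{prop:registers}(iii).
By symmetry, it remains to take $T=P$ and objects contained in $P$.
The outcome $f_P(\theta_P)$ is safe because $R_{q_P}=\emptyset$.
If $I\subsetneq P$, no outcome of the $I$-slice of $\theta_P$ has $p=0$, because $p_P$ is the all-ones value.
Hence $\theta_P$ is the only outcome of this slice in the first three classes.
\end{proof}

\begin{prop}\label{prop:track}
Let $e$ be a step from $v$ to $v'$, and let $g$ be the next step.
Let $K$ and $K'$ be the registers of $v$ and $v'$.
\begin{enumerate}[(i)]
\item We have $f_K(e^+)=g^-$ and $f_{K'}(e^-)=e^-$.
\item If $e$ is a gate, then $f_{O_e}(e^-)=f_{O_e}(e^+)=e^+$.
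The outcomes $f_K(e^-)$ and $f_{K'}(e^+)$ are safe, and so are $f_O(e^-)$ and $f_O(e^+)$ for every basic object $O\subseteq D$ other than $O_e$.
\item If $e$ is a pause and $I\subseteq D$ is admissible, then $f_I(e^-)$ equals $e^-$ when $I\subseteq y_v$, and is safe otherwise.
\end{enumerate}
\end{prop}

\begin{proof}
A vote on $K$ keeps the color $\lambda_{v'}$, and a vote on $K'$ keeps $\lambda_v$.
So all the claims about registers follow from Propositions~\ref{prop:registers} and~\ref{prop:isolated}(i).

The fiber of a gate is ordered as in~(d).
The $O_e$-slice of $e^-$ has $F_e$ as its set of positions, so it contains no safe outcome.
Its only head is $e^+$, by Proposition~\ref{prop:isolated}(ii), and hence $e^+$ is its winner.
Any other basic object $O\subseteq D$ has a feature outside $O_e$.
By Proposition~\ref{prop:isolated}(iii), the $O$-slices of $e^-$ and $e^+$ contain safe outcomes, so their winners are safe.

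In the fiber of a pause, $f_I$ replaces the position $y_v$ with $y_v\cup I$.
Since $|y_v|=r+1$, Point~(iii) follows.
\end{proof}

\begin{prop}\label{prop:safe}
Let $A\supseteq A_0$ be a scheme of basic objects, and consider a voting process along any agenda of $A$.
\begin{enumerate}[(i)]
\item If the process meets a safe outcome, it reaches $z$.
\item Once some object contained in $D$ has been voted on, every vote on a register results in a safe outcome, a trap, or the tail of a step.
\end{enumerate}
\end{prop}

\begin{proof}
A vote on an object contained in $D$ keeps a safe outcome safe, because the safe outcomes form initial segments of the fibers.
By Proposition~\ref{prop:registers}(i), a vote on a register keeps it safe and sets that register to $0$.
The process therefore enters the fiber $(0,0)$ and stays there.
In this fiber a vote on $I\subseteq D$ replaces $y$ with $y\setminus I$.
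The objects $T_a$ cover $D$, and~(i) follows.

After a vote on an object contained in $D$, the outcome is $z$ or has a non-empty position, because $\emptyset$ is last in all fibers other than $(0,0)$.
Votes on registers preserve this property, so~(ii) follows from Proposition~\ref{prop:registers}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:main}]
For Point~(i) we use the agenda
$$
(T_1,P,Q,P,T_2,\dotsc,T_d).
$$
After the first two votes, the process is at a safe outcome, at a trap, or at the tail of a step $e$ leaving a visit of the register $Q$.
From a trap it moves to a safe outcome within one round, by Proposition~\ref{prop:traps}.
If $e$ is a gate, the vote on $Q$ gives a safe outcome.
If $e$ is a pause, that vote gives the tail of the next step, which is a gate, and then the vote on $P$ gives a safe outcome.
In all cases the process reaches $z$.

For Point~(ii), suppose that a process along an agenda of $A_0\cup V$ never meets a safe outcome.
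By Proposition~\ref{prop:traps} it never meets a trap, so by Proposition~\ref{prop:safe}(ii) it arrives on the track of some clause $C$.
By Proposition~\ref{prop:track}, each later vote either fixes the current outcome or moves it to the next outcome of the track.
No outcome of the track is fixed by both $f_P$ and $f_Q$, so the process goes around the track forever.
A gate can be crossed only by a vote on its own object.
Hence all the negative variables of $C$ belong to $V$.
Since $C$ is satisfied, some positive variable $J$ of $C$ belongs to $V$ too.
Now $J$ is not the object of a gate of this tour, and by Proposition~\ref{prop:cover} it is not contained in the position of any of its pauses.
The next vote on $J$ therefore gives a safe outcome, a contradiction.
So every process meets a safe outcome, and hence reaches $z$.

For Point~(iii), let $z$ be a global optimum for $A$.
All the objects of $A$ are admissible, by Proposition~\ref{prop:winners}.
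Moreover $A_0\subseteq A$, since otherwise some trap could never be left.
Suppose that a clause $C$ is false, so that $A$ contains all its negative variables and none of its positive ones.
Then the objects of all the gates of its tour belong to $A$, and the track of $C$ is a closed walk of $G_A$ that avoids $z$.

We claim that for every $I\in A$ the map $f_I$ fixes an outcome of this track.
If $I$ is contained in a register, this follows from Proposition~\ref{prop:track}(i).
If $I\subseteq D$, then $I\setminus\{*\}$ has at most $k$ elements.
It is not a positive variable of $C$, because either it equals $I$ and belongs to $A$, or it has at most one element.
By Proposition~\ref{prop:cover} it is contained in a member of $\calB_C$.
Thus $I$ is contained in the position of a pause of the tour, and Proposition~\ref{prop:track}(iii) proves the claim.

By inserting these loops into the track we obtain a closed walk that avoids $z$ and carries all the labels of $A$.
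This contradicts Proposition~\ref{prop:criterion}.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We can now show that the exponent in Theorem~\ref{teo:upper} cannot be lowered, and that the same is true of Theorem~\ref{teo:algorithm} under the Exponential Time Hypothesis.

\begin{teo}\label{teo:objects}
For every sufficiently large $n$ there is a majority rule of three agents on $n$ binary features, with a global optimum $z$, such that every scheme for which $z$ is a global optimum has at least
$$
\left\lfloor M^\gamma/\log^{10}M\right\rfloor
$$
objects.
On the other hand, $z$ is a global optimum for one agenda of a scheme with at most $\log M$ objects.
\end{teo}

\begin{proof}
Apply Theorem~\ref{teo:main} to the conjunction of $\lfloor M^\gamma/n^{10}\rfloor$ distinct variables.
\end{proof}

\begin{teo}\label{teo:hard}
Given the tournament of a social rule and an outcome $z$, it is NP-complete to decide whether $z$ is a global optimum.
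Under the Exponential Time Hypothesis, no algorithm decides this in
$$
2^{o\left(M^\gamma/\log^{10}M\right)}
$$
time.
Both statements hold even if the features are binary, the rule is the majority rule of three given total orders, and $z$ is known to be a u-local optimum.
\end{teo}

\begin{proof}
A scheme is a certificate that can be checked in polynomial time, by Proposition~\ref{prop:criterion}.
Given a formula of size $s$, take the least $n$ for which Theorem~\ref{teo:main} applies to it.
Then $M^\gamma/\log^{10}M=O(s)$, and in particular $M$ is polynomial in $s$.
The outcome $z$ of that theorem is a u-local optimum by Point~(i).
By Points~(ii) and~(iii), it is a global optimum if and only if the formula is satisfiable.
This is a polynomial reduction, and an algorithm with the running time above would decide satisfiability in $2^{o(s)}$ time.
\end{proof}

\begin{rem}
The difficulty lies entirely in the choice of the objects, since for a given scheme all agendas can be tested at once in polynomial time.
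The problem in~\cite[Section~2]{AS} also asks when an outcome is a global optimum for at least one agenda.
Theorem~\ref{teo:main}(i) shows that a positive answer to that question does not make ours any easier, but we have not determined the complexity of that question itself.
\end{rem}

\begin{small}
\begin{thebibliography}{99}

\bibitem{AlonSpencer}
N.~Alon, J.~H.~Spencer,
{\em The Probabilistic Method},
4th edition, Wiley, 2016.

\bibitem{AMPST}
G.~Amendola, L.~Marengo, D.~Pirino, S.~Settepanella, A.~Takemura,
{\em Decidability in complex social choices},
LEM Working Paper 2013/21, Scuola Superiore Sant'Anna, Pisa.

\bibitem{AMS}
G.~Amendola, L.~Marengo, S.~Settepanella,
{\em Decidability and manipulability in social choice},
LEM Working Paper 2012/11, Scuola Superiore Sant'Anna, Pisa.

\bibitem{AS}
G.~Amendola, S.~Settepanella,
{\em Modularity and optimality in social choice},
arXiv:1004.3385 (2010).

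\bibitem{Bachmeier}
G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, H.~G.~Seedig,
{\em $k$-Majority digraphs and the hardness of voting with a constant number of voters},
J. Comput. System Sci. {\bf 105} (2019), 130--157.

\bibitem{Benes}
V.~E.~Bene\v{s},
{\em Optimal rearrangeable multistage connecting networks},
Bell System Tech. J. {\bf 43} (1964), 1641--1656.

\bibitem{BGT}
S.~Burckel, E.~Gioan, E.~Thom\'e,
{\em Computation with no memory, and rearrangeable multicast networks},
Discrete Math. Theor. Comput. Sci. {\bf 16} (2014); arXiv:1310.5380.

\bibitem{FLMR}
D.~C.~Fisher, J.~R.~Lundgren, S.~K.~Merz, K.~B.~Reid,
{\em The domination and competition graphs of a tournament},
J. Graph Theory {\bf 29} (1998), 103--110.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, F.~Zane,
{\em Which problems have strongly exponential complexity?},
J. Comput. System Sci. {\bf 63} (2001), 512--530.

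\bibitem{KE}
A.~Klinkhamer, A.~Ebnenasir,
{\em On the complexity of adding convergence},
in: Fundamentals of Software Engineering (FSEN 2013), Springer, 2013.

\bibitem{LM}
T.~Lukasiewicz, E.~Malizia,
{\em Complexity results for preference aggregation over ($m$)CP-nets: Pareto and majority voting},
arXiv:1806.10018 (2018).

\bibitem{MP}
L.~Marengo, C.~Pasquali,
{\em The construction of choice. A computational voting model},
LEM Working Paper 2008/24, Scuola Superiore Sant'Anna, Pisa.

\bibitem{MS}
L.~Marengo, S.~Settepanella,
{\em Social choice among complex objects},
Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) {\bf 13} (2014), 1039--1064.

\bibitem{McGarvey}
D.~C.~McGarvey,
{\em A theorem on the construction of voting paradoxes},
Econometrica {\bf 21} (1953), 608--610.

\end{thebibliography}
\end{small}

\end{document}
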